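# A sharp factor $e$ for the peak throughput of coupled Markovian channels with blockage

Claude

*Autonomous unpublished manuscript*

**Abstract.** When one channel of a bundle clogs, its share of the particle stream can be discarded or passed on to the channels that are still open. Passing it on loses no particle until every channel is blocked, but it feeds cascades. We determine how much peak throughput this can cost in the Markovian model of Barré, Page, Talbot and Viot. The model has $N_c\ge2$ channels with blocking threshold $N\ge2$. A non-empty open channel emits particles at rate $\mu$, and a blocked channel is flushed at rate $\mu^*$. Let $\eta$ be the ratio of the coupled to the independent throughput, each maximized over the entering intensity. We prove that $\eta>1/e$ for all parameter values and that this constant is best possible. For $N_c\ge25$, the infimum of $\eta$ over $N$ and $\mu^*/\mu$ is exactly $(N_c!)^{1/N_c}/N_c$. We compute the limit of $\eta$ as $\mu^*/\mu\to0$ for every $N$ and $N_c$. In this limit uneven sharing gains nothing, provided that the whole flux goes to the open channels and that the shares depend only on time and on the history of blockages. For $N=2$ we also prove that $\eta\le1$ at all rates.

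## 1. Introduction

A filter, or any other array of narrow channels, can carry only a limited flux, because crowded channels clog and take time to clear. If the flux is diverted from the clogged channels, the others become more crowded and clog in turn. Diversion therefore saves particles at low intensity, but it may lower the largest throughput that the array can sustain.

The same competition is familiar from fiber bundles, where the load of a broken thread is transferred to the survivors [1, 2], and from their versions with healing [3]. It also underlies thrashing in computer systems [4]. In each case a basic question is how the strength of the assembly compares with the summed strengths of its parts.

Blockage triggered by the simultaneous presence of several particles was modeled by Gabrielli, Talbot and Viot [5], and irreversible cascades in bundles were studied in [6]. Page, Resing, Viot and Talbot [7] optimized the throughput of a single Markovian channel. The closest work is that of Barré, Page, Talbot and Viot [8], who introduced the Markovian bundle studied here. They solved the single channel for all $N$, and the bundle for $N=2$ and $N_c\le4$. Comparing coupled and independent channels at equal intensity, they found coupling to be favorable when $\mu^*/\mu>1/4$, and unfavorable at high intensity when $\mu^*/\mu<1/4$. They later solved a bundle with constant transit and blockage times for $N=1$, and observed an abrupt fall of the throughput in simulations at larger $N$ [9]. We know of no earlier comparison of the two peak throughputs that holds uniformly in the parameters.

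Here we show that coupling costs less than a factor $e$ in peak throughput, whatever the threshold, the number of channels and the rates (Theorem 1). This factor is approached by large bundles with high thresholds and long blockages. It cannot be reduced by any rule that distributes the whole flux over the open channels while observing only the blockages (Theorem 2). For $N=2$, the advantage of coupling found in [8] never raises the peak (Theorem 3).

The constant has a simple heuristic origin. A weakly fed channel blocks at a rate proportional to the $N$th power of its intensity. During a cascade the intensity per open channel runs through $\Lambda/N_c,\dots,\Lambda/2,\Lambda$. The steady state responds to the geometric mean of these values, $\Lambda/(N_c!)^{1/N_c}\simeq e\Lambda/N_c$, and not to $\Lambda/N_c$. The main task is to obtain a bound that remains valid when blockages are not rare.

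## 2. Model

We write $n=N_c\ge2$ and assume $N\ge2$. A state is a vector $x\in\{0,\dots,N\}^n$ of channel contents. Channel $i$ is open if $x_i<N$ and blocked if $x_i=N$. The number of open channels is $m=m(x)$, and the bundle is *jammed* when $m=0$. We choose the unit of time so that $\mu=1$, and set $r=\mu^*/\mu>0$. The transitions of channel $i$ are

- $x_i\to x_i+1$ at rate $\Lambda/m$, if $x_i<N$;
- $x_i\to x_i-1$ at rate $1$, if $0<x_i<N$;
- $N\to0$ at rate $r$.

These are the rates of [8]. In [7] the exit rate is proportional to the content, and the two conventions agree for $N=2$.

Particles are rejected only when the bundle is jammed. Let $p_0$ be the stationary probability of the jammed state, and put $\Omega=(1-p_0)/p_0$. The throughput is

$$J(\Lambda)=\Lambda(1-p_0)=\frac{\Lambda\Omega}{1+\Omega}.\tag{1}$$

Independent channels have throughput $nj(\Lambda/n)$, where $j$ is the throughput of one channel. We study

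$$\eta=\frac{J_{\max}}{n\,j_{\max}},\qquad J_{\max}=\sup_\Lambda J(\Lambda),\qquad j_{\max}=\sup_\lambda j(\lambda),$$

and we write $G=(n!)^{1/n}$. Note that $n/e<G\le(n+1)/2$ and that $G/n\to1/e$.

Let $h_k$ be the mean time to jam, starting with $k$ empty and $n-k$ blocked channels. A jam lasts $1/(nr)$ on average and ends with one empty channel, so

$$\Omega=nrh_1.\tag{2}$$

At least $N$ particles must enter before the next jam, which gives $h_1\ge N/\Lambda$. Letting $\Lambda\to\infty$ in Eq. (1), we obtain

$$J_{\max}\ge nNr.\tag{3}$$

## 3. Single channel model

With $u=1/\lambda$, Eq. (6) of [8] reads

$$\frac1j=u+\frac1{rS(u)},\qquad S(u)=\sum_{i=0}^{N-1}(N-i)u^i.\tag{4}$$

Equivalently,

$$j=\frac{\lambda\omega}{1+\omega},\qquad \omega=ruS(u)=\frac{rQ(\lambda)}{\lambda^N},\qquad Q(\lambda)=\sum_{i=0}^{N-1}(i+1)\lambda^i.\tag{5}$$

We need estimates of the peak that are uniform in $N$. Define

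$$K=\frac{j_{\max}^N}{r},\qquad r_1=\frac{2(N-1)}{3N(N+1)},\qquad \kappa_N=\frac{(N-1)^{1-1/N}}{N}.$$

**Lemma 1.**

(i) *If $r\ge r_1$, then $j_{\max}<\frac32Nr$.*

(ii) *If $r<r_1$, then $K\le0.76$ for $N\le6$, and $K\le N/8$ for $N\ge7$.*

(iii) *If $r<r_1$, the peak is attained at some $\lambda_*<1$, and*

$$j_{\max}\ge\frac{N-1}{N+2}\,\lambda_*,\qquad K\le\frac{\kappa_N^N}{(1-\lambda_*)^2}.$$

(iv) *For fixed $N$, $j_{\max}/r^{1/N}\to\kappa_N$ as $r\to0$.*

*Proof.* We first show that $1/S$ is convex for $u>0$. For $k\le2N-2$, the coefficient of $u^{k-2}$ in $2S'^2-SS''$ is

$$\sum_{i+l=k}\max(N^2-Nk+il,\,0)\,\Big[3il-\tfrac12k(k-1)\Big],$$

where $i,l\ge0$. Both factors are non-decreasing in the product $il$, and the brackets sum to zero. By Chebyshev's sum inequality the coefficient is non-negative. Hence $1/S$, and therefore $1/j$, is convex in $u$.

We have $S(1)=N(N+1)/2$ and $S'(1)/S(1)=(N-1)/3$. The slope of $1/j$ at $u=1$ is thus $1-r_1/r$. For $r=r_1$ the peak lies at $\lambda=1$ and equals $(N-1)/(N+2)$.

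(i) By Eq. (4), $j_{\max}/r$ is non-increasing in $r$. At $r=r_1$ it equals $\frac32N\frac{N+1}{N+2}$.

(ii) For $c\ge1$, replacing $(r,\lambda)$ by $(c^Nr,c\lambda)$ does not decrease $\omega$, and so multiplies $j$ by at least $c$. Hence $K$ is non-decreasing in $r$, and

$$K\le\frac{3N(N+1)}{2(N-1)}\Big(\frac{N-1}{N+2}\Big)^N.$$

For $N=2,\dots,6$ the right side is $0.563$, $0.576$, $0.625$, $0.685$, $0.751$ to three decimals. The inequality $\ln(b/a)\ge2(b-a)/(b+a)$, valid for $b\ge a>0$, gives $\big(\frac{N-1}{N+2}\big)^{N+1/2}\le e^{-3}$. For $N\ge7$ it follows that

$$K\le\tfrac32\cdot\tfrac43\cdot\sqrt{\tfrac32}\;e^{-3}N<N/8.$$

(iii) The slope of $1/j$ at $u=1$ is negative, so the minimum of $1/j$ lies at some $u>1$. There $r=S'/S^2$ and $\omega=uS'/S$. This last expression is the mean of $i$ under the weights $(N-i)u^i$, which increases with $u$. Thus $\omega\ge(N-1)/3$, and the first inequality follows from Eq. (5). For the second, write

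$$K=Q(\lambda_*)\,\frac{\omega^{N-1}}{(1+\omega)^N}.$$

The first factor is at most $(1-\lambda_*)^{-2}$. The second is largest at $\omega=N-1$, where it equals $\kappa_N^N$.

(iv) Since $Q\ge1$, we have $j\ge\lambda/(1+\lambda^N/r)$, whose maximum is $\kappa_Nr^{1/N}$. By (ii), $j_{\max}\to0$. Then (iii) gives $\lambda_*\to0$ and $\limsup K\le\kappa_N^N$. ∎

## 4. Multi-channel models

**Theorem 1.** *For all $n\ge2$, $N\ge2$ and $r>0$,*

$$J_{\max}>\frac ne\,j_{\max}.$$

*If $n\ge25$, then moreover $J_{\max}\ge(n!)^{1/n}j_{\max}$.*

If $r\ge r_1$, Eq. (3) and Lemma 1(i) give $\eta>2/3$, which implies both claims. For $r<r_1$ we bound the time between jams, and then treat small and large bundles separately.

### 4.1. Time between jams

**Proposition 1.** *Let*

$$Z(L)=\sum_{m=0}^n\binom nm\frac{(m!)^N}{L^{Nm}}.\tag{6}$$

*For all parameter values,*

$$1+\Omega\ge Z(\Lambda r^{-1/N}),\qquad\text{and in particular}\qquad\Omega\ge r^n\Big(\frac G\Lambda\Big)^{Nn}.\tag{7}$$

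*If $\Lambda\ge nNr$ and $k$ is an integer with $1\le k\le\min(n,\Lambda)$, then*

$$\Omega\ge r^n\Big(\frac G\Lambda\Big)^{Nn}\Big(1+\frac\Lambda n\Big)^n\Big(\frac{2^{N-1}}{N+1}\Big)^{k-1}.\tag{8}$$

The bundle is not reversible, and flushing does not in general preserve the order of the states. We therefore compare it with an order-preserving process. We test that process against weights that violate detailed balance in one direction only. The comparison follows the idea of Holley's inequality [10]; related bounds by products of rate ratios appear in [11].

*Proof.* Consider an auxiliary bundle in which a blocked channel releases only one particle, $N\to N-1$, at rate $r$. The other rates are unchanged. Let $\tilde h(x)$ be its mean time to jam from $x$.

Take an original or auxiliary bundle in state $x$ and an auxiliary bundle in state $y$, with $x\le y$ coordinatewise. Use the same exit and deblocking clocks in both. If $x_i=y_i<N$, the entry rates satisfy $\Lambda/m(x)\le\Lambda/m(y)$, so we can arrange that $x_i$ increases only when $y_i$ does. Every transition then preserves $x\le y$. Consequently $\tilde h$ is non-increasing, and it is a lower bound for the mean time to jam of the original bundle. In particular,

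$$\tilde h(x)\le h_k\quad\text{whenever }m(x)=k.\tag{9}$$

For $m\ge1$ put

$$\lambda_m=\frac\Lambda m,\qquad c_m=\prod_{l=1}^m\frac r{\lambda_l^N},\qquad q_m=\sum_{i=0}^{N-1}\lambda_m^i,$$

and let $c_0=1$. A state with $m$ open channels, which together contain $d$ particles, receives the weight $w(x)=c_m\lambda_m^d$. The states with $m$ open channels have total weight $\binom nmc_mq_m^m$.

Let $W$ denote the auxiliary rates. Outside the jammed state,

$$1=\sum_yW(x,y)\,[\tilde h(x)-\tilde h(y)].$$

Fix $1\le k\le n$, multiply by $w(x)$, and sum over the states with $m(x)\ge k$. Group the terms by pairs $x<y$ that differ by one particle, so that $\tilde h(x)-\tilde h(y)\ge0$. There are three kinds of pair.

- If $m(x)=m(y)=m$, the coefficient of $\tilde h(x)-\tilde h(y)$ is $w(x)\lambda_m-w(y)=0$.
- If $m(x)=m>k$ and $m(y)=m-1$, let $d$ be the number of particles in the open channels of $y$. The coefficient is
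$$c_m\lambda_m^{d+N}-rc_{m-1}\lambda_{m-1}^d=rc_{m-1}\big(\lambda_m^d-\lambda_{m-1}^d\big)\le0.$$
- If $m(x)=k$ and $m(y)=k-1$, only the transition from $x$ contributes. With $d$ as before, the coefficient is $rc_{k-1}\lambda_k^d$. These coefficients sum to $k\binom nkrc_{k-1}q_k^{k-1}$.

Using Eq. (9) for the third kind of pair, we obtain

$$\sum_{m=k}^n\binom nmc_mq_m^m\le k\binom nk\,rc_{k-1}q_k^{k-1}\,h_k.\tag{10}$$

For $k=1$ the right side is $\Omega$, by Eq. (2). Since $q_m\ge1$, this proves Eq. (7).

To prove Eq. (8), we use the fact that the channels of the original bundle reopen empty. From the state with $l$ empty and $n-l$ blocked channels, the next event is a reopening with probability at least $(n-l)r/(\Lambda+nr)$. Therefore

$$\Omega=nrh_1\ge\frac{n!\,r^k}{(n-k)!\,(\Lambda+nr)^{k-1}}\,h_k.$$

Keeping only the term $m=n$ in Eq. (10) gives

$$\Omega\ge\frac{c_nq_n^n}{[(k-1)!]^{N-1}}\left[\frac{\Lambda^N}{(\Lambda+nr)\,q_k}\right]^{k-1}.$$

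The hypotheses imply $q_k\le N(\Lambda/k)^{N-1}$ and $\Lambda+nr\le\Lambda(N+1)/N$. The quantity in the large bracket is thus at least $k^{N-1}/(N+1)$. Equation (8) now follows from $c_n=r^n(G/\Lambda)^{Nn}$, from $q_n\ge1+\Lambda/n$, and from

$$\frac{k^{k-1}}{(k-1)!}=\prod_{l=1}^{k-1}\Big(1+\frac1l\Big)^l\ge2^{k-1}.\qquad∎$$

### 4.2. $N_c\le24$

Assume $r<r_1$ and choose $\Lambda=(n+1)j_{\max}/e$. By Eq. (1), it suffices to show that $\Omega>n$.

Let $a=\sqrt{0.85(n+1)}$, so that $a>1.5$. Stirling's lower bound for $(n+1)!$ gives

$$\frac{n!\,e^n}{(n+1)^n}\ge\frac{\sqrt{2\pi(n+1)}}e\ge a.$$

Equation (7) then yields $\Omega\ge K^{-n}a^N$.

If $N\le6$, Lemma 1(ii) gives $\Omega\ge a^2/0.76>n$.

If $N\ge7$, it gives $K\le N/8\le2e^{N/16-1}\le e^{(N-3)/16}$. The inequality $\ln a\ge n/16$ holds at $n=2$ and at $n=24$, where $\ln a=1.528\ldots$ By concavity it holds in between. Hence $K^n\le a^{N-3}$, and $\Omega\ge a^3>n$.

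### 4.3. $N_c\ge25$

Assume $r<r_1$. We must show that $J_{\max}\ge Gj_{\max}$. By Eq. (3), we may also assume $nNr<Gj_{\max}$. Choose

$$\Lambda=Gj_{\max}\Big(1+\frac1{nN}\Big).$$

By Eq. (1), it suffices to show that $\Omega\ge nN$. The function $n^{-1}\ln(enN)$ decreases with $n$, and at $n=25$ it is less than $0.17+0.04\ln N$. It is therefore enough to prove

$$\frac1n\ln(e\Omega)\ge0.17+0.04\ln N.\tag{11}$$

Our choice of $\Lambda$ gives $r^n(G/\Lambda)^{Nn}\ge K^{-n}/e$. By Eq. (7), the left side of Eq. (11) is at least $-\ln K$.

*Case $N\le6$.* Here $-\ln K\ge-\ln0.76>0.27$, while the right side of Eq. (11) is less than $0.25$.

*Case $N\ge7$, $\lambda_*\le0.72$.* We have $N\kappa_N^N=(1-1/N)^{N-1}\le(6/7)^6<0.4$. Lemma 1(iii) gives $K\le5.2/N$. Equation (11) follows because $0.96\ln7-\ln5.2>0.21$.

*Case $N\ge7$, $\lambda_*>0.72$.* Lemma 1(iii) gives $j_{\max}\ge0.48$. By Stirling's bound,

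$$eG\ge n(2\pi n)^{1/(2n)}\ge n+\tfrac12\ln(2\pi n)\ge n+2.5.$$

Hence $\Lambda\ge0.176(n+2.5)\ge2+n/9$. We may thus apply Eq. (8) with $k=1+\lceil n/9\rceil$. Using $K\le N/8$ and $\ln(1+\Lambda/n)\ge0.16$, the left side of Eq. (11) exceeds the right side by at least

$$f(N)=\frac19\ln\frac{2^{N-1}}{N+1}-\ln\frac N8-0.04\ln N-0.01.$$

The function $f$ is convex. Its values at $N=14,15,16$ are $0.025$, $0.023$, $0.026$ to three decimals. Its minimum over the integers is therefore $f(15)>0$.

This completes the proof of Theorem 1. ∎

## 5. Optimized transport

We now show that Theorem 1 cannot be improved, even if the flux is shared in a more elaborate way. We then bound the gain from coupling when $N=2$.

**Even sharing versus arbitrary sharing.** A *sharing rule* assigns intensities $\lambda_i(t)\ge0$, with sum $\Lambda$, to the open channels whenever there is one. The intensities may be any measurable functions of $t$ and of the history of the set of open channels. A rule may, for example, favor recently flushed channels, sacrifice one channel, or feed the channels in pulses. It does not observe individual particles.

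Let $m_t$ be the number of open channels at time $t$, starting from the empty bundle. The throughput of a rule is

$$\limsup_{T\to\infty}\frac\Lambda T\int_0^T\Pr(m_t\ge1)\,dt.$$

Let $J_{\rm opt}$ be its supremum over $\Lambda$ and over all rules. Clearly $J_{\rm opt}\ge J_{\max}$.

**Theorem 2.** *Fix $n\ge2$ and $N\ge2$. As $r\to0$, both $J_{\max}/(nj_{\max})$ and $J_{\rm opt}/(nj_{\max})$ converge to*

$$\eta_0(n,N)=\frac{M}{n\kappa_N},\qquad M=\max_{L>0}L\Big(1-\frac1{Z(L)}\Big),$$

*where $Z$ is given by Eq. (6). Moreover,*

$$\lim_{N\to\infty}\eta_0(n,N)=\frac{(n!)^{1/n}}n,\qquad\lim_{n\to\infty}\eta_0(n,N)=\frac{y_N^{1-1/N}e^{-y_N}}{\kappa_N},\tag{12}$$

*where $y_N$ is the positive solution of $1-y=e^{-Ny}$.*

The second limit is approximately $0.805$, $0.708$, $0.649$ and $0.509$ for $N=2,3,4$ and $10$, and it tends to $1/e$ as $N\to\infty$. For $n=N=2$ we have $Z=1+2L^{-2}+4L^{-4}$. This agrees with the limit $r\to0$, $\Lambda=L\sqrt r$, of $1/p_0$ in the exact solution, Eqs. (13) and (14) of [8].

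Theorems 1 and 2 together determine the worst case.

**Corollary.** *The infimum of $\eta$ over $n$, $N$ and $r$ is $1/e$. For each $n\ge25$, the infimum over $N$ and $r$ is $(n!)^{1/n}/n$. Both statements remain true with $J_{\rm opt}$ in place of $J_{\max}$.*

The proof of Theorem 2 rests on a separation of time scales, as in [4], which must here be uniform over all rules. Give each channel an exit clock of rate $1$ and a deblocking clock of rate $r$, both running at all times. Give each arrival an independent uniform variable that is used to route it. The next lemma shows that, to leading order, neither pulsing nor uneven feeding reduces the blocking rate. Optimality of a constant inflow is known for a different bottleneck model [12, 13].

**Lemma 2.** *For each $\delta\in(0,1)$ there are $\tau,\Lambda_0>0$, depending only on $\delta$ and $N$, with the following property. Suppose that $\Lambda\le\Lambda_0$ and $nr\le\Lambda_0$. Under any rule, and given any past with $m_t=m\ge1$,*

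$$\Pr(m_{t+\tau}<m)\ge(1-\delta)\,\tau\,\Lambda^Nm^{1-N}.$$

*Proof.* Shift $t$ to $0$. Let $\lambda_i(s)$ be the intensities that the rule would use if the open set did not change. Given the past, they are deterministic.

For an open channel $i$, let $E_i$ be the event that, during $(0,\tau]$,

- no deblocking clock rings;
- exactly $N$ particles arrive, and these intensities route all of them to $i$;
- the exit clock of $i$ is silent between the first and the last of these arrivals.

The events $E_i$ are disjoint. On $E_i$ channel $i$ blocks, whatever its initial content, so that $m_\tau<m$. We have $\Pr(E_i)=e^{-(\Lambda+nr)\tau}I_i$, where

$$I_i=\int_{0<s_1<\dots<s_N<\tau}\lambda_i(s_1)\cdots\lambda_i(s_N)\,e^{-(s_N-s_1)}\,ds_1\cdots ds_N.$$

Let $V=V_i=\int_0^\tau\lambda_i$. Change variables to $v=\int_0^s\lambda_i$, with non-decreasing generalized inverse $s(v)\in[0,\tau]$. Then

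$$I_i=\int_0^V\frac{b^{N-2}}{(N-2)!}\int_0^{V-b}e^{-[s(v+b)-s(v)]}\,dv\,db.$$

The exponent satisfies

$$\int_0^{V-b}[s(v+b)-s(v)]\,dv=\int_{V-b}^Vs(v)\,dv-\int_0^bs(v)\,dv\le b\tau.$$

By Jensen's inequality, the inner integral in $I_i$ is at least $(V-b)e^{-b\tau/(V-b)}$. Substituting $b=V\xi/\tau$ gives

$$I_i\ge\frac{V_i^N}{\tau^{N-1}}\int_0^\tau\frac{\xi^{N-2}}{(N-2)!}\Big(1-\frac\xi\tau\Big)e^{-\xi/(1-\xi/\tau)}\,d\xi.$$

The last integral tends to $1$ as $\tau\to\infty$, by dominated convergence. Since $\sum_iV_i=\Lambda\tau$, convexity gives $\sum_iV_i^N\ge m(\Lambda\tau/m)^N$. It remains to choose first $\tau$ large and then $\Lambda_0$ small. ∎

*Proof of Theorem 2.* Equations (1) and (7) give $J_{\max}\ge Mr^{1/N}$. By Lemma 1(iv), the first assertion follows once we show

$$\limsup_{r\to0}\,r^{-1/N}J_{\rm opt}\le M.\tag{13}$$

Fix $\delta$, take $\tau$ and $\Lambda_0$ from Lemma 2, and let $r\le\Lambda_0/n$. The throughput never exceeds $\Lambda$, so intensities $\Lambda\le Mr^{1/N}$ need no further argument.

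Suppose next that $Mr^{1/N}<\Lambda\le\Lambda_0$. Choose a sequence $T\to\infty$ that realizes the throughput and along which the time average of $\Pr(m_t=m)$ converges for each $m$. Call the limits $p_m$.

The time average of $\Pr(m_{t+\tau}\ge m)-\Pr(m_t\ge m)$ tends to zero. Hence the events $m_{t+\tau}<m\le m_t$ and $m_t<m\le m_{t+\tau}$ have asymptotically equal average probabilities. The second event requires either at least two deblocking rings, or $m_t=m-1$ and a ring at one of the $n-m+1$ blocked channels. Lemma 2 therefore gives, for $1\le m\le n$,

$$(1-\delta)\,\tau\Lambda^Nm^{1-N}p_m\le(n-m+1)\,r\tau\,p_{m-1}+(nr\tau)^2.\tag{14}$$

Put $L=(1-\delta)^{1/N}\Lambda r^{-1/N}$, which is bounded below by $(1-\delta)^{1/N}M$. The terms $z_m$ of $Z(L)$ satisfy

$$\frac{z_m}{z_{m-1}}=\frac{(n-m+1)\,m^{N-1}}{L^N}.$$

Induction in Eq. (14) gives $p_m\le z_mp_0+O(r)$, with a constant that depends only on $n$, $N$ and $\delta$. Summing over $m$ yields $p_0\ge1/Z(L)-O(r)$. The throughput is thus at most

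$$(1-\delta)^{-1/N}Mr^{1/N}+O(r).$$

Suppose finally that $\Lambda>\Lambda_0$, and let $\theta=[\Lambda_0/(\Lambda_0+n)]^{nN}$. From any state with an open channel, the next $nN$ arrivals precede every ring of an exit clock with probability at least $\theta$. One of them then causes a blockage, because the open channels hold at most $n(N-1)$ particles.

Divide the admitted particles into consecutive groups of $nN$. Given the past, each group causes a blockage with probability at least $\theta$. The mean number of blockages up to time $T$ is at most $n+nrT$. The throughput is therefore at most $n^2Nr/\theta=o(r^{1/N})$. Letting $\delta\to0$ proves Eq. (13).

It remains to prove Eq. (12). We use the bound $L(1-1/Z)\le\min\{L,\,L(Z-1)\}$ and the fact that $L(Z-1)$ decreases with $L$.

Let $N\to\infty$ at fixed $n$. Since $(m!)^{1/m}$ increases with $m$, we have $Z(L)\to\infty$ for $L<G$ and $Z(L)\to1$ for $L>G$. Hence $M\to G$, while $\kappa_N\to1$.

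Now let $n\to\infty$ at fixed $N$, with $L=n\ell$. Define

$$\psi(y)=\frac ye\exp\frac{H(y)}{Ny},\qquad H(y)=-y\ln y-(1-y)\ln(1-y).$$

The standard bounds on binomial coefficients and factorials give, for $m\ge1$,

$$\frac1{n+1}\Big(\frac{\psi(m/n)}\ell\Big)^{Nm}\le z_m\le(em)^N\Big(\frac{\psi(m/n)}\ell\Big)^{Nm}.$$

We have $N(\ln\psi)'=[Ny+\ln(1-y)]/y^2$. The maximum of $\psi$ is therefore $\psi(y_N)=y_N^{1-1/N}e^{-y_N}$.

If $\ell<\psi(y_N)$, the lower bound gives $Z\to\infty$. If $\ell>\psi(y_N)$, the upper bound provides a summable majorant independent of $n$. Each fixed term with $m\ge1$ is $O(n^{-(N-1)m})$, so $Z\to1$. Hence $M/n\to\psi(y_N)$. ∎

**Coupled versus independent channels with $N=2$.** At a given intensity, coupled channels can outperform independent ones [8]. For $N=2$ this advantage disappears once the intensity is optimized.

**Theorem 3.** *Let $N=2$. For all $n\ge2$, $r>0$ and $\Lambda>0$ there is a $\lambda>0$ such that $J(\Lambda)\le nj(\lambda)$. In particular $\eta\le1$, with equality when $r\ge1/4$.*

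We use a stationary entropy balance, in the manner of [14]. The reference weights are those of the processor-sharing product form [15], which describes the bundle when $\mu=0$.

*Proof.* Let $\pi$ be the stationary distribution, and let $W$ now denote the rates of the original bundle. Let $n_0,n_1,n_2$ be the mean numbers of channels containing $0$, $1$ and $2$ particles. Let $A$ be the mean rate of entries into empty channels, and $B$ the mean rate of blockages. Flow balance gives

$$B=rn_2,\qquad A=B+n_1,\qquad J=A+B.$$

Set $\phi(x)=\pi(x)(\Lambda/r)^{m(x)}/m(x)!$. By stationarity,

$$\sum_{x\ne y}\pi(x)W(x,y)\ln\frac{\phi(y)}{\phi(x)}=0.\tag{15}$$

For each type of transition, let $F=\sum\pi(x)W(x,y)$ and $F'=\sum\pi(x)W(x,y)\phi(y)/\phi(x)$, the sums running over that type. Substituting the definition of $\phi$ gives the following values.

| Transition | $F$ | Summand of $F'$ | $F'$ |
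|---|---|---|---|
| $0\to1$ | $A$ | $\pi(y)\Lambda/m(y)$ | $B$ |
| $1\to0$ | $n_1$ | $\pi(y)$ | $n_0$ |
| $1\to2$ | $B$ | $r\pi(y)$ | $B$ |
| $2\to0$ | $B$ | $\pi(y)\Lambda/m(y)$ | $A$ |

By Jensen's inequality, each type contributes at most $F\ln(F'/F)$ to Eq. (15). Therefore

$$0\le(A-B)\ln\frac BA+n_1\ln\frac{n_0}{n_1}=n_1\ln\frac{Bn_0}{An_1}.$$

With $u=n_1/B$, this says that $n_0\ge Bu(1+u)$. Since $J=B(2+u)$, Eq. (4) gives

$$\frac nJ=\frac{n_0+n_1+n_2}{B(2+u)}\ge u+\frac1{r(2+u)}=\frac1{j(1/u)}.$$

Finally, for $r\ge1/4$ the middle expression increases with $u$, so $j_{\max}=2r$. Equation (3) then gives $\eta=1$. ∎

## 6. Summary

In the Markovian bundle of [8], coupled channels always retain more than $1/e$ of the peak throughput of independent channels, and no larger constant is valid. For $N_c\ge25$, a coupled bundle carries at least as much as $(N_c!)^{1/N_c}$ independent channels, and this number is also best possible. The worst case is approached for long blockages and high thresholds. It persists under every sharing rule that observes only the blockages and passes the whole flux to the open channels. For $N=2$, coupling never raises the peak.

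Three questions are left open. For $2\le N_c\le24$ we have shown only that the infimum of $\eta$ lies between $1/e$ and $(N_c!)^{1/N_c}/N_c$. We do not know whether the second limit in Eq. (12) is the worst case at fixed $N$. Nor do we know whether $\eta\le1$ for $N\ge3$.
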